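# Adaptive optimisers create periodic order along the depth of wide ReLU networks in early training from small initialisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether training can generate large-scale order that is absent from both the initialisation and the data is a basic question about emergence in neural networks. De Jong, Meigel and Rulands predicted channels of neurons whose width varies periodically with depth. Here we prove that such order exists and identify a mechanism for it. We study wide ReLU networks with biases, one output and small independent uniform initial parameters. They are trained for a fixed number of steps on the squared error, with a learning rate proportional to the initial scale, no stability constant, and mini-batches of non-zero mean label. Under sign descent with a small enough learning rate, the weight increments in the channel are with high probability exactly periodic in depth, outside a bounded number of boundary layers. The period is one until positive and negative batch means have occurred equally often, and then runs through 2, 4, 8, … . For other optimisers we take the limit of small initialisation and then of infinite width. There, with a small learning rate and two initial batches of opposite mean, RMSProp and AdaGrad freeze the layers far from the output into alternately wide and narrow ones. Under Adam with generic hyperparameters, these layers approach a pattern whose period is a power of two.

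## Introduction

A randomly initialised network of constant width looks statistically the same in every hidden layer, and each layer is trained by the same rule. Periodic order along the depth would break this translation symmetry, as a crystal breaks that of a liquid. De Jong, Meigel and Rulands [1] proposed that training has this effect. From approximate equations for the connectivity of nodes, they predicted a channel whose width alternates between consecutive layers. Their numerical evidence is an anticorrelation of neighbouring increments of the channel amplitude. This does not settle the question, because the increments of an independent, identically distributed sequence already have correlation $-1/2$ at distance one.

Rigorous work on deep networks with small initialisation has concentrated on alignment and low rank under gradient flow [2–4]. Interactions between neighbouring layers have been measured directly [5]. Adaptive optimisers are known to produce nearly rank-one weights in two-layer models [6], to switch off ReLU units [7], and to move weights together when their gradients share a common component [8]. Period doubling has been studied in training time, as the learning rate is increased [9, 10]. To our knowledge, no earlier result derives long-range periodic order along the depth from the training dynamics of a network with independent initial weights.

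Here we derive such order for wide networks in the first steps of training from small initialisation. We show that under sign descent the trajectory of each layer is the discrete Lévy transform of the trajectory of its neighbour. This transform comes from the theory of random walks [11–13]. It is a permutation of a finite set, so its iteration along the depth is periodic. We then prove that the period, once it has doubled, doubles infinitely often. Finally, we treat RMSProp, AdaGrad and Adam, where a deep layer follows the one past gradient that was amplified most strongly on its way from the output.

## Results

### Morphological description

We number the hidden layers $k=1,\dots,L$ **starting from the output**. Each has $N$ nodes. Measuring all parameters in units of the learning rate $\eta$, we write

$$
h_k=\max(0,\ \eta w_kh_{k+1}+\eta b_k),\qquad \hat Y=\eta w_0h_1+\eta b_0,
$$

where $h_{L+1}$ is the input. Initially, all entries of $w_k$ and $b_k$ are independent and uniform on $(-B,B)$, with $B>1$ fixed. The unscaled parameters are thus uniform on $(-\varepsilon,\varepsilon)$ with $\varepsilon=B\eta$. This is the architecture and initialisation of the experiments in [1], where $B=5$.

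We fix a finite data set and a sequence of mini-batches. Step $t\ge0$ leads from time $t$ to time $t+1$. We denote the mean label of its batch by $r_t$ and assume $r_t\ne0$.

For a given parameter, let $g_t$ be minus the derivative of half the mean squared error on that batch. The parameter increases by

$$
\Phi_t(g_0,\dots,g_t)=\alpha_t\,\frac{\sum_{u\le t}\beta_1^{t-u}g_u}{\big(\sum_{u\le t}\beta_2^{t-u}g_u^2\big)^{1/2}},\tag{1}
$$

with $0/0=0$ and $0^0=1$. This covers four optimisers, each with its stability constant set to zero.

| Optimiser | $\beta_1$ | $\beta_2$ | $\alpha_t$ |
|---|---|---|---|
| Sign descent | $0$ | $0$ | $1$ |
| RMSProp (a constant is absorbed in $\eta$) | $0$ | in $(0,1)$ | $1$ |
| AdaGrad | $0$ | $1$ | $1$ |
| Adam [14] | in $(0,1)$ | in $(0,1)$ | $(1+\dots+\beta_2^t)^{1/2}/(1+\dots+\beta_1^t)$ |

The *channel* $S_k(t)$ is the set of nodes of layer $k$ that are active on some training input. Its *width* is $K_k(t)=|S_k(t)|$. In our regime, a node of a layer $k<L$ is active on all inputs or on none, so $K_k$ is the embedding dimension of [1].

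A *pattern* is an array $y_k(t)$, with $k\ge0$ and $t\ge1$, such that $y_k(1)=0$. It will describe the common displacement of the channel weights of layer $k$. We put

$$
\mu_k(t)=-\min_{1\le u\le t}y_k(u).
$$

The relative width belonging to a value $\mu$ will be

$$
p(\mu)=\frac{n_++n_-}{4B},\qquad n_+=\big(B-(\mu-1)_+\big)_+,\quad n_-=(B-1-\mu)_+ .\tag{2}
$$

For $B>2$ this function is strictly decreasing on $[0,B]$, and $p(\mu)=\frac12(1-\mu/B)$ for $1\le\mu\le B-1$.

### Periodic channels under sign descent

A *Lévy pattern* is a pattern whose steps $s_k(t)=y_k(t+1)-y_k(t)$ are $\pm1$ and satisfy

$$
s_{k+1}(t)=s_k(t)\,\operatorname{sgn}\!\big(y_k(t)+\tfrac12\big).\tag{3}
$$

Each layer is then the discrete Lévy transform [11] of the previous one. The entire pattern is determined by one sign per step.

Let $X(t)=\sum_{u<t}\operatorname{sgn}(r_0r_u)$. Let $\tau\le\infty$ be the first time $t\geq1$ with $X(t)=0$.

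**Theorem 1.** *Train by sign descent. Fix the batches, an integer $T\ge2$, a number $B>T$ and a tolerance $\theta>0$. There is $c>0$ such that the following holds with probability tending to one as $N\to\infty$, uniformly in $L\le e^{cN}$ and $\varepsilon\le N^{-4}L^{-1}$. There is a Lévy pattern $y$ such that, for $30T\le k\le L-2$ and $1\le t\le T$:*

1. *$w_{k,ij}(t)=w_{k,ij}(1)+y_k(t)$ for all $i\in S_k(t)$ and $j\in S_{k+1}(t)$;*
2. *$|K_k(t)/N-p(\mu_k(t))|\le\theta$;*
3. *$y_k(t)=X(t)-1$ if $t\le\tau$.*

The first statement is an exact identity at finite width, so errors do not accumulate along the depth. The exponential bound on $L$ is optimal up to the constant $c$. Indeed, a layer has only negative initial biases with probability $2^{-N}$, and no gradient passes through such a layer.

### A period-doubling cascade

By part 3, $\tau$ is the first time at which the pattern reaches $-1$. The next theorem shows that this event ends the uniform state for good.

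**Theorem 2.** *Let $y$ be a Lévy pattern, and let $\tau$ be the first time at which $y_0=-1$.*

1. *The sequence $k\mapsto y_k(t)$ is periodic. Its minimal period $P(t)$ doubles at step $t$ if an odd number of $y_0(t),\dots,y_{P(t)-1}(t)$ are negative. Otherwise it is unchanged.*
2. *$P(t)=1$ for $t\le\tau$. If $\tau<\infty$, then $P(\tau+1)=2$, $P(\tau+2)=4$ and $P(t)\to\infty$, uniformly over the patterns with this value of $\tau$.*
3. *The minimal period of $k\mapsto\mu_k(t)$ is $P(t)$ or $P(t)/2$. At time $\tau+1$, this sequence alternates between $1$ and $2$.*

For example, if $s_0(t)=+1$ from step $\tau$ on, one period of the pattern develops as follows.

| Time | $y_k$ | $\mu_k$ |
|---|---|---|
| $\tau$ | $-1$ | $1$ |
| $\tau+1$ | $0,-2$ | $1,2$ |
| $\tau+2$ | $1,-1,-1,-3$ | $1,2,1,3$ |
| $\tau+3$ | $2,0,-2,-2,0,-2,0,-4$ | $1,2,2,3,1,2,1,4$ |

Take $B=5$ and any data whose first two batches have means of opposite sign. After three steps, the bulk channel widths in Theorem 1 alternate between approximately $0.4N$ and $0.3N$. More generally, whenever $\tau<\infty$, any prescribed power of two occurs as the period once $T$ and $B$ are large enough. If the signs of the batch means are independent and fair, then $\tau<\infty$ almost surely.

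### RMSProp, AdaGrad and Adam

Optimisers with $\beta_2>0$ remember the sizes of past gradients, and we can only expect periodicity asymptotically. Define

$$
\Delta_k(t)=\Big|\frac{K_k(t)}N-p(\mu_k(t))\Big|+\frac1{N^2}\sum_{i\in S_k(t),\ j\in S_{k+1}(t)}\big|w_{k,ij}(t)-w_{k,ij}(1)-y_k(t)\big| .
$$

We say that the network *approaches $y$ up to time $T$* if there are $C,c>0$ with the following property. For $k\ge2$, $L\ge k+2$ and $1\le t\le T$, as first $\varepsilon\to0$ and then $N\to\infty$, the quantity $\Delta_k(t)$ converges in probability to a constant that is at most $Ce^{-ck}$.

**Theorem 3.**

1. *Train by Adam and fix $\beta_2$. For all but countably many $\beta_1$, and then for all but countably many $B$, the following holds. For all batches and every $T$, the network approaches up to time $T$ a pattern that is periodic in $k$, with period a power of two.*

2. *Let $r_0r_1<0$. Train by RMSProp, AdaGrad, or Adam with $\beta_1\ge\sqrt2-1$. There is $B_0$, depending only on $\beta_1,\beta_2$ and $r_1/r_0$, such that for $B\ge B_0$ the network approaches up to time $3$ the pattern*
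$$
y_k(2)=-\alpha_1,\qquad y_k(3)=-\alpha_1+(-1)^k\operatorname{sgn}(r_0r_2)\,\alpha_2 .
$$
*At time $3$, its relative widths alternate between the distinct values $p(\alpha_1)$ and $p(\alpha_1+\alpha_2)$.*

3. *In the setting of part 2, let $T\ge3$ be arbitrary. Under RMSProp and AdaGrad, the network approaches up to time $T$ the frozen pattern with $y_k(t)=y_k(3)$ for $t\ge3$. Its relative widths alternate between $\frac12(1-1/B)$ and $\frac12(1-2/B)$. Under Adam with parameters as in part 1, the pattern satisfies $y_k(t)\ne y_{k+1}(t)$ for all $k$ and $3\le t\le T$.*

RMSProp and AdaGrad therefore produce the sequence of events proposed in [1]. A uniform channel forms first, and its width is then modulated with a period of two layers.

### Sigmoidal networks

For positive increasing activation functions, the same patterns arise without any limit, from an open set of nearly homogeneous initial states.

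**Proposition 4.** *Replace the ReLU by a function $\varphi$ with $\varphi>0$ and $\varphi'>0$, such as the logistic function. Let all entries of $w_0(0),\dots,w_{L-1}(0)$ lie in $(0,1)$, with the other parameters arbitrary. Train by sign descent on one example per step, and suppose that no residual is exactly zero. Then, for any width, depth and data,*

$$
w_{k,ij}(t)=w_{k,ij}(0)+y_k(t+1)\qquad(0\le k<L,\ t\ge0).
$$

*Here $y$ is the Lévy pattern in which $s_0(t+1)$ is the sign of the label minus the output at step $t$.*

## Discussion

We proved that early training from a small independent initialisation can give a wide ReLU network long-range periodic order. The data select a pattern, but the possible patterns are fixed by the optimiser and by $B$. The interaction between layers differs from the lateral inhibition proposed in [1]. It is directed away from the output. Under sign descent, every sign change of $y_k+\frac12$ switches off a further fraction of layer $k+1$, as Eq. (S3) below shows.

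The scope of Theorems 1 and 3 is limited in three ways. They concern a fixed number of steps, during which the output hardly depends on the input, and they do not describe the end of training. The constants in Theorem 3 depend on $T$, so the boundary region near the output may grow with time. The vanishing stability constant matters, because gradients are very small in this regime.

We do not claim to explain the measurements of [1], which were made at widths of about ten, after full training, and with non-negative labels. For such labels $\tau=\infty$, and Theorem 1 gives a uniform channel during the steps it covers. Our results suggest looking for periodic order with centred labels and wide layers. Its signature is a correlation that returns at every multiple of the period without decaying.

## Methods

All results are analytical, and their proofs are in the Supplementary Theory. We use two standard estimates for independent centred variables with values in $[-B,B]$ [15]. The first is Hoeffding's inequality,

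$$
\Pr\Big(\Big|\sum_i z_id_i\Big|>s\Big)\le2\exp\Big(-\frac{s^2}{2B^2\sum_id_i^2}\Big).
$$

The second states that an $N\times N$ matrix of such variables has operator norm at most $CB\sqrt N$ with probability at least $1-2e^{-N}$, for an absolute constant $C$.

---

# Supplementary Theory

We first reduce training to a dynamics in which each layer is driven only by the layers closer to the output. We then analyse Lévy patterns, derive them from sign descent, and treat the optimisers with memory.

Reversing the signs of the labels, of $w_0$ and of $b_0$ preserves the law of the initialisation and the trajectories of all other parameters. In Sections 1, 3 and 4 we therefore assume $r_0>0$. Constants may depend on the data, the optimiser, $B$, $T$ and $\theta$.

## 1. Reduced dynamics

### 1.1 Definition and basic properties

Regard the output node as layer $0$, and put $N_0=1$ and $N_k=N$ for $k\ge1$. The *reduced dynamics* involves only $w_0,\dots,w_{L-2}$ and $b_1,\dots,b_{L-1}$. In it, $S_k(t)=\{i:b_{k,i}(t)>0\}$ and

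$$
d_0(t)=r_t,\qquad d_{k+1,j}(t)=\mathbf 1[j\in S_{k+1}(t)]\;\frac1{N_k}\sum_iw_{k,ij}(t)\,d_{k,i}(t).\tag{S1}
$$

Rule (1) is applied to $b_{k,i}$ with $g_u=d_{k,i}(u)$, and to $w_{k,ij}$ with $g_u=d_{k,i}(u)\,b_{k+1,j}(u)_+$. Note that $\Phi_t$ is bounded, odd and invariant under positive scaling, and that $\Phi_0=\operatorname{sgn}$. If $\beta_2>0$, then $\Phi_t$ is real analytic away from the origin.

We use four properties.

**(P1) Channels only shrink.** An initially negative bias never moves. When a bias first becomes non-positive, the numerator in (1) is negative. Its later gradients vanish, so the numerator stays non-positive.

**(P2) Influence is one-sided.** The trajectories $b_k(\cdot)$ and $d_k(\cdot)$ depend only on the initial values of $w_0,\dots,w_{k-1}$ and $b_1,\dots,b_k$. In particular, they are independent of $w_k(0)$.

**(P3) Types are independent.** Write $v_i=w_{0,i}(0)$ and $\xi_{1,i}=\operatorname{sgn}v_i$. For $k\ge1$, put

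$$
\xi_{k+1,j}=\operatorname{sgn}\sum_iw_{k,ij}(0)\,d_{k,i}(0),
$$

using an independent fair sign if the sum vanishes. Otherwise, $\xi$ is the first step of an initially active node. The *type* of a node is $\omega=(b(0),v)$ in layer $1$, and $\omega=(b(0),\xi)$ in the other layers. By (P2) and the symmetry of the columns of $w_k(0)$, all types are independent. For $k\ge2$, they are uniform on $(-B,B)\times\{\pm1\}$.

**(P4) Signals do not vanish accidentally.** Almost surely, $d_{k,i}(0)\ne0$ whenever $i\in S_k(0)$ and the channels of layers $1,\dots,k-1$ are non-empty. This holds because, for given channels, $d_{k,i}(0)$ is a non-zero polynomial in the initial weights. Under sign descent the same is true at every time, since the increments take only finitely many values.

### 1.2 Comparison with the network

**Lemma S1.** *(a) Under the assumptions of Theorem 1, with probability $1-O(1/N)$, the network follows the reduced dynamics exactly up to time $T$.*

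*(b) Let $\beta_2>0$, and fix $N,L,T$. Almost surely, the parameters occurring in the reduced dynamics converge to their reduced values as $\varepsilon\to0$. The channels of layers $1,\dots,L-1$ agree with the reduced ones for small $\varepsilon$.*

*Proof.* Up to time $T$, all entries of $w_k$ and $b_k$ are bounded by a constant. If $N\varepsilon$ is small, induction from the input shows that all activations and the output are $O(\varepsilon)$, uniformly in $L$. Hence the pre-activations of the layers $k<L$ are

$$
\eta\big(b_{k,i}+O(N\varepsilon)\big).\tag{S2}
$$

If these have the signs of the biases on all inputs, then the derivative of $\hat Y$ with respect to $b_{k,i}$ does not depend on the input. It equals $d_{k,i}(t)/r_t$, computed by (S1) from the current parameters, times a positive factor independent of $t$.

(a) With probability $1-O(1/N)$, all initial biases are at distance at least $N^{-2}L^{-1}$ from the integers. Sign descent preserves this distance, so (S2) equals $\eta b_{k,i}(1+O(1/N))$. The batch mean of the residual is $r_t+O(\varepsilon)$. The batch mean of the residual times $h_{k+1,j}$ is $\eta\,(b_{k+1,j})_+(r_t+O(1/N))$. For large $N$, all true and reduced gradients therefore have the same signs.

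(b) We first show that almost surely no reduced bias ever equals zero. Choose a node, and fix all initial parameters except its bias $b>0$. If an earlier channel is empty at time $0$, the node never moves. Otherwise, define its *continued bias* by deleting the indicator and the positive part for this node from the recursion.

By (P2) and (P4), every gradient history entering this recursion either vanishes identically or has a non-zero first entry. The continued bias at time $t$ is thus analytic in $b\in(0,\infty)$. It differs from $b$ by a bounded amount, so it has only countably many zeros. The reduced bias equals the continued one up to and including the first time it is non-positive, and does not increase afterwards. This proves the claim.

Now induct on $t$. By (S2), the true and reduced channels agree for small $\varepsilon$. After removing the positive factors, the true gradients converge to the reduced ones. If a reduced history is non-zero, $\Phi_t$ is continuous at it. If it is zero, then by (P4) a node or a whole layer blocks the gradient from time $0$ on, and the true history is zero too. ∎

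From now on we work with the reduced dynamics.

### 1.3 The gain of a pattern

Suppose that a node of type $(b,\xi)$ has bias $b+\xi+y_k(u)$ at each time $u\ge1$ until it is switched off. It is then active at time $t$ exactly if its type lies in

$$
I_k(t)=\{b>0,\ b+\xi>\mu_k(t)\}.
$$

This set has probability $p(\mu_k(t))$. We define the *gain* of the layer as

$$
\gamma_k(t)=\mathbb E\big[(\xi+y_k(t))\mathbf 1_{I_k(t)}\big]=\frac{(y+1)n_++(y-1)n_-}{4B},
$$

where $y=y_k(t)$ and $n_\pm$ are evaluated at $\mu=\mu_k(t)$. In particular,

$$
\gamma=\frac{(2B-1)y+1}{4B}\quad(\mu=0),\qquad \gamma=\frac{(B-\mu)y+1}{2B}\quad(1\le\mu\le B-1).
$$

For integer patterns with $\mu<B-1$, the gain is therefore non-zero and has the sign of $y+\frac12$. It is positive at $y=0$ because more nodes survive among those whose first step was upwards.

## 2. Lévy patterns: proof of Theorem 2

Put $q_k=y_k+\frac12$.

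### 2.1 Periodicity of histories

For now, let $P(t)$ denote the minimal period in $k$ of the history $(q_k(u))_{u\le t}$. Clearly $P(1)=1$. If $P=P(t)$ exists, then (3) gives

$$
s_{k+P}(t)=s_k(t)\prod_{j<P}\operatorname{sgn}q_j(t).
$$

Any period of the longer history is a multiple of $P$. So $P(t+1)=P$ if the product is positive, and $P(t+1)=2P$ otherwise. This is the usual parity argument for triangular maps of binary words; compare [13].

Up to time $\tau$, all layers have the same history. At time $\tau$, all $q_k$ equal $-\frac12$. At time $\tau+1$, they alternate between $\frac12$ and $-\frac32$. This gives the stated values of $P(\tau+1)$, $P(\tau+2)$ and $\mu_k(\tau+1)$. From now on we assume $\tau<\infty$.

### 2.2 Sign changes never stop

Say that layer $k$ *crosses* at step $t$ if $q_k(t)$ and $q_k(t+1)$ have opposite signs. Let $\Lambda_k(t)$ count its crossings before time $t$. At a crossing, $|q_k|$ is unchanged and $s_{k+1}=-1$. At any other step, $s_{k+1}$ is the increment of $|q_k|$. This yields the discrete Tanaka formula and its standard consequence [11],

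$$
q_{k+1}(t)=|q_k(t)|-\Lambda_k(t),\qquad \mu_{k+1}(t)=\Lambda_k(t).\tag{S3}
$$

The second identity holds because $q_{k+1}\ge\frac12-\Lambda_k$, with equality initially and just after each crossing.

We claim that some layer crosses at every step $t\ge\tau-1$. At step $\tau-1$, all layers do. Suppose that some layer crosses at step $t$. By periodicity, we can choose two consecutive crossing layers $k<k'$. In the identity

$$
s_ks_{k'}=\prod_{k\le j<k'}\operatorname{sgn}q_j,
$$

exactly one factor on the right changes between times $t$ and $t+1$. So exactly one of the two layers reverses its direction. That layer crosses again at step $t+1$, which proves the claim.

### 2.3 The period diverges

Suppose that some $P$ is a period at all times, and read $k$ modulo $P$. Interpolate linearly in time. The functions $q_k(1+nt)/n$ and $\Lambda_k(1+nt)/n$ are $1$-Lipschitz in $t$. Along a subsequence $n\to\infty$, they converge locally uniformly to limits $\bar q_k$ and $\bar\Lambda_k$. By Section 2.2,

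$$
\bar q_{k+1}=|\bar q_k|-\bar\Lambda_k,\qquad \bar\Lambda_k(0)=0,\qquad \sum_{k<P}\bar\Lambda_k(t)\ge t .
$$

Each $\bar\Lambda_k$ is non-decreasing, and it is locally constant where $\bar q_k\ne0$. On the set $\{\bar q_k=0\}$, the derivatives of $\bar q_k$ and $|\bar q_k|$ vanish almost everywhere. On both sets we therefore have, almost everywhere,

$$
|\bar q_{k+1}'|=|\bar q_k'|+\bar\Lambda_k' .
$$

Summing over one period gives $\sum_{k<P}\bar\Lambda_k'=0$ almost everywhere. This contradicts $\sum_{k<P}\bar\Lambda_k(t)\ge t$, so $P(t)\to\infty$.

For uniformity, fix $M$. The sign sequences $s_0$ with a given $\tau$ and with $P(t)\le M$ form compact sets that decrease in $t$. Their intersection is empty, so one of them is empty.

### 2.4 Periods of the weights and of the widths

Let $R$ be a period of $k\mapsto q_k(t)$, where $t>\tau$. By Section 2.2, some layer $k$ has $|q_k(t)|=\frac12$. Its last step was directed towards zero, so $s_{k+1}(t-1)=-1$. Likewise $s_{k+1+R}(t-1)=-1$. The recursion

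$$
s_{j+1}(t-1)=s_j(t-1)\operatorname{sgn}\big(q_j(t)-s_j(t-1)\big)
$$

now gives $s_{j+R}(t-1)=s_j(t-1)$ for $j>k$, and hence for all $j$ by periodicity. Thus $R$ is a period at time $t-1$ and, by induction, a period of the whole history. So $P(t)$ is also the minimal period of $y_k(t)$. This proves parts 1 and 2.

Let $Q$ be the minimal period of $\mu_k(t)$. It divides $P(t)$, and by (S3) it is a period of $\Lambda_k(t)$. Let $F$ be the composition of the maps $z\mapsto|z|-\Lambda_k(t)$ for $k=0,\dots,Q-1$, applied in this order. Then $F$ is $1$-Lipschitz and sends $q_{jQ}(t)$ to $q_{(j+1)Q}(t)$. It therefore permutes the finite set of these values.

A $1$-Lipschitz permutation of a finite set is an isometry, because it preserves the sum of all distances. An isometry of a finite subset of the line is the identity or a reflection. Hence $q_{2Q}(t)=q_0(t)$. By (S3), $2Q$ is then a period of $q_k(t)$, so $P(t)$ divides $2Q$. This proves part 3. ∎

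## 3. Sign descent: proof of Theorem 1

We use the inner product $\langle z,z'\rangle=N^{-1}\sum_iz_iz_i'$ and its norm. Put $x_k(t)=b_k(t)-b_k(0)$. By (P1), for $j\in S_{k+1}(t)$ the weight $w_{k,ij}$ has so far made the same steps as $b_{k,i}$. Hence, for $k\ge1$,

$$
d_{k+1,j}(t)=\mathbf 1[j\in S_{k+1}(t)]\Big(a_k(t)+\frac1N\sum_iw_{k,ij}(0)\,d_{k,i}(t)\Big),\qquad a_k=\langle x_k,d_k\rangle .\tag{S4}
$$

### 3.1 The good event

Let $3\gamma_*>0$ be the smallest absolute gain of any pattern with steps $\pm1$ up to time $T$. It is positive because $\mu\le T-1<B-1$. Fix $\theta'<\min(\theta,\gamma_*)/(2T)$. Consider the following conditions, for all layers of the reduced dynamics and all $t\le T$.

- **(G1)** Each layer contains a node with $b(0)>T$.
- **(G2)** For $k\ge2$, each integer $0\le\mu\le T$ and each sign, the fraction of nodes with $\xi=\pm1$, $b(0)>0$ and $b(0)+\xi>\mu$ is within $\theta'$ of $n_\pm/(4B)$.
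- **(G3)** $\|w_k(0)\|_{\rm op}\le C\sqrt N$.
- **(G4)** The second term in the bracket of (S4) has absolute value at most $\theta'\|d_k(t)\|$, for every $j$.

By (P2), (P3) and the estimates in the Methods, these conditions fail with probability at most $CNLe^{-c'N}$. This tends to zero if $c<c'$, so we assume that they hold. By (G1) and (P4), all channels are non-empty and all $d_k(t)$ are non-zero.

Say that layer $k$ *follows $y_k$ up to time $t$* if

$$
x_{k,i}(u)=\xi_{k,i}+y_k(u)\qquad\text{for }1\le u\le t,\ i\in S_k(u-1).
$$

In that case, $S_k(t)$ consists of the nodes with type in $I_k(t)$. Every layer $k\ge2$ follows up to time $1$.

### 3.2 Alignment propagates

Suppose that all layers $m\ge k_0\ge2$ follow walks with steps $\pm1$ up to a time $t<T$. We drop $t$ from the notation. Let $e_m$ be the indicator vector of the nodes with type in $I_m$, and let $f_m=(\xi_m+y_m)e_m$ entrywise. Then (S4) reads $d_{m+1}=A_md_m$, where

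$$
A_mz=\langle f_m,z\rangle e_{m+1}+E_mz,\qquad E_m=N^{-1}\operatorname{diag}(e_{m+1})\,w_m(0)^{\mathsf T}\operatorname{diag}(e_m).\tag{S5}
$$

Here $a_m=\langle f_m,d_m\rangle$, and $\|E_m\|=O(N^{-1/2})$ by (G3). By (G2), the empirical gain $\hat\gamma_m=\langle f_m,e_m\rangle$ has the sign of $y_m+\frac12$ and satisfies $|\hat\gamma_m|\ge2\gamma_*$.

Call $d_m$ *aligned* if $|a_m|\ge N^{-1/4}\|d_m\|$. In that case,

$$
d_{m+1}=a_m\big(e_{m+1}+O(N^{-1/4})\big),\qquad a_{m+1}=a_m\big(\hat\gamma_{m+1}+O(N^{-1/4})\big),
$$

where the first error is measured in norm. For large $N$, this implies

$$
|a_{m+1}|\ge\gamma_*\|d_{m+1}\|,\qquad \operatorname{sgn}a_{m+1}=\operatorname{sgn}a_m\,\operatorname{sgn}(y_{m+1}+\tfrac12).\tag{S6}
$$

In particular, $d_{m+1}$ is aligned, so (S6) holds in all later layers. By (G4), every active node of a layer $k\ge m+2$ then makes the same step $s_k(t)=\operatorname{sgn}a_{k-1}$. By (S6), these steps satisfy (3).

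### 3.3 Alignment occurs within 28 layers

Fix $k_0$ and $t$, and put $k_1=k_0+28$. If none of $d_{k_0},\dots,d_{k_1-1}$ is aligned, then each application of (S5) multiplies the norm by at most $2N^{-1/4}$. Hence

$$
|a_{k_1}|\le CN^{-7}\|d_{k_0}\|.\tag{S7}
$$

We show that this is impossible outside an event of probability $O(1/N)$.

There are boundedly many candidates for the walks followed by layers $k_0,\dots,k_1$. Fix one deterministically. Use it to define $e_m$, $f_m$ and $A_m$ for every initialisation, and put

$$
H=\langle f_{k_1},A_{k_1-1}\cdots A_{k_0}d_{k_0}\rangle .
$$

Now vary a single weight $z=w_{k_0,ij}(0)$. By (P2), the vectors $d_{k_0}$, $e_{k_0}$ and $f_{k_0}$ do not change. The signs $\xi$ in the next 28 layers are signs of affine functions of $z$. They are therefore constant on each of at most $28N+1$ intervals. On each interval, $H$ is affine in $z$, with slope

$$
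H_{ij}=N^{-1}e_{k_0,i}\,d_{k_0,i}\,\ell_j,\qquad \ell_j=e_{k_0+1,j}\,\langle f_{k_1},A_{k_1-1}\cdots A_{k_0+1}\mathbf u_j\rangle,
$$

where $\mathbf u_j$ is the $j$-th coordinate vector. Within one interval, the set where $|H|<N^{-4}|H_{ij}|$ has length at most $2N^{-4}$. This inequality thus has probability $O(N^{-3})$. By a union bound, with probability $1-O(1/N)$, we have $|H|\ge N^{-4}\max_{i,j}|H_{ij}|$ for every candidate.

For the candidate that the network actually follows, $H=a_{k_1}$ and

$$
\sum_j\ell_j=\hat\gamma_{k_0+1}\cdots\hat\gamma_{k_1}+O(N^{-1/2}).
$$

So $\max_j|\ell_j|\ge c''/N$ for some $c''>0$. Also, $\max_i|d_{k_0,i}|\ge\|d_{k_0}\|$. Therefore $|a_{k_1}|\ge c''N^{-6}\|d_{k_0}\|$, which contradicts (S7) for large $N$.

Together with Section 3.2, this shows that the layers $k\ge k_0+29$ follow up to time $t+1$, with steps obeying (3). We start from $k_0=2$ and repeat the argument $T-1$ times. All layers $k\ge30T$ then follow walks obeying (3) up to time $T$.

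The map (3) from one layer to the next is a bijection of $\{\pm1\}^{T-1}$, because it can be inverted step by step. The walks therefore extend to a Lévy pattern on all $k\ge0$. This proves part 1, and part 2 follows from (G2).

### 3.4 The uniform phase

Let $1\le t<\min(\tau,T)$, so that $X=X(t)\ge1$. An active node of layer $1$ has outgoing weight $v+X$ and displacement

$$
x=\sum_{u<t}\operatorname{sgn}(r_u)\operatorname{sgn}(v+X(u)).
$$

These nodes evolve independently. Hence $a_1(t)\to r_tG$ in probability, where $G=\mathbb E[x(v+X);\text{ active at time }t]$. We split $G$ according to $v$.

- If $v>0$, then $x=X$, and the node is active exactly when $b(0)>0$. The contribution exceeds $XB/8$.
- If $v<-X$, convexity of the absolute value gives $x\le|v+X|-|v|<0$. The contribution is non-negative.
- If $-X<v<0$, then $|x|\le t$. The contribution is at least $-tX^2/(8B)>-XB/8$.

Thus $G>0$. By Hoeffding's inequality, $d_{2,j}(t)=a_1(t)(1+o(1))$ uniformly on $S_2(t)$, with probability tending to one.

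Suppose inductively that all layers $k\ge2$ follow $X-1$ up to time $t$. Their gains are positive, and (S6) holds from $m=1$ onwards. All their active nodes therefore step by $\operatorname{sgn}r_t$. By induction, they follow $X-1$ up to time $\min(\tau,T)$. This proves part 3. ∎

## 4. Optimisers with memory: proof of Theorem 3

### 4.1 The limit of infinite width

The trajectory of a node of layer $1$ is already a function of its type. For $k\ge1$, we define functions of the types $\omega$ of layer $k$ and $\omega'=(b',\xi')$ of layer $k+1$.

Put $d_{k+1}(0,\omega')=0$ and $b_{k+1}(0,\omega')=b'$. If $b'>0$, put $b_{k+1}(1,\omega')=b'+\xi'$. Let $S_{k+1}(t)$ now be the set of types whose bias is positive at all times up to $t$. For $t\ge1$, $\omega\in S_k(t)$ and $\omega'\in S_{k+1}(t)$, put

$$
\begin{aligned}
x_k(t,\omega,\omega')&=\xi+\sum_{u=1}^{t-1}\Phi_u\Big(\big(d_k(n,\omega)\,b_{k+1}(n,\omega')\big)_{n\le u}\Big),\\
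d_{k+1}(t,\omega')&=\mathbb E_\omega\big[x_k(t,\omega,\omega')\,d_k(t,\omega)\big],\\
b_{k+1}(t+1,\omega')&=b_{k+1}(t,\omega')+\Phi_t\big((d_{k+1}(n,\omega'))_{n\le t}\big).
\end{aligned}\tag{S8}
$$

The functions $x$ and $d$ are zero outside the channels. At time $1$ we have $x_k=\xi$, and so

$$
d_k(1)=r_1G_1(4B)^{2-k}\,\mathbf 1_{S_k(1)}\quad(k\ge2),\qquad G_1=\frac14\Big(\frac B2+1\Big)+\frac{B-1}{4B}\Big(\frac B2-1\Big)>0 .\tag{S9}
$$

Consequently, the arguments of all $\Phi_u$ in (S8) are bounded and bounded away from zero. These bounds are uniform in $\omega$ and locally uniform in $b'>\max(0,-\xi')$. For $x_1$, we use here the first two entries, $r_0vb'$ and $r_1(v+1)(b'+\xi')$.

The integrands in (S8) thus extend holomorphically in $b'$ to neighbourhoods independent of $\omega$. So the continued bias from Lemma S1 is again analytic in $b'$, and differs from $b'$ by a bounded amount. It follows that the types whose bias hits zero exactly form a null set.

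We now show that (S8) is the limit of the reduced dynamics, by induction on $k$ and, within each layer, on $t$. For fixed $k$ and $t$, all quantities are bounded uniformly in $N$. In (S1), split $w_k(t)$ into $w_k(0)$ and its increment.

By (P2), the contribution of $w_k(0)$ has second moment $O(1/N)$. This also accounts for $d_{k+1}(0)=0$. On active pairs, the increment differs from $x_k(t,\omega_i,\omega_j)$ by $o(1)$ in probability, because the first step is exactly $\xi_{k,i}$ and each later $\Phi_u$ is continuous at its limiting argument. By (P3) and the law of large numbers, the average over $i$ converges to $\mathbb E_\omega$. The next bias converges by continuity. The next channel indicator converges because the limiting bias is almost surely non-zero.

By Lemma S1(b) and the law of large numbers, $\Delta_k(t)$ therefore converges to

$$
\big|\Pr(S_k(t))-p(\mu_k(t))\big|+\mathbb E\big[\,|x_k(t)-\xi-y_k(t)|;\ S_k(t)\times S_{k+1}(t)\big].\tag{S10}
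$$

### 4.2 Signals in a nearly periodic medium

**Lemma S2.** *Let $e_k$ and $f_k$ be periodic sequences in a real Hilbert space, and put $\gamma_k=\langle f_k,e_k\rangle$ and $\Gamma_k=\prod_{j<k}\gamma_j$. Suppose that*

$$
z_{k+1}=\langle f_k,z_k\rangle e_{k+1}+E_kz_k,\qquad \|E_k\|\le Ce^{-ck}.
$$

*Then either $\|z_k\|$ decays faster than every exponential, or all $\gamma_k$ are non-zero and $z_k=\Gamma_k(\kappa e_k+O(e^{-ck/2}))$ for some $\kappa\ne0$.*

*Proof.* If $\gamma_k=0$, the two-step map $z_{k-1}\mapsto z_{k+1}$ has norm $O(e^{-ck})$. This happens in every period, which gives the first alternative.

Otherwise, put $a_k=\langle f_k,z_k\rangle$. If $|a_k|\le e^{-ck/2}\|z_k\|$ for all large $k$, the first alternative holds again. If this inequality fails at a sufficiently large $k$, then

$$
z_{k+1}=a_k\big(e_{k+1}+O(e^{-ck/2})\big),\qquad a_{k+1}=a_k\big(\gamma_{k+1}+O(e^{-ck/2})\big).
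$$

So it also fails at $k+1$, and hence at all later indices. The ratio $a_k/\Gamma_{k+1}$ then converges to a non-zero limit, with error $O(e^{-ck/2})$. ∎

### 4.3 One past gradient dominates

In this section, *small* means exponentially small in $k$, in the $L^2$ norm for functions. Our induction hypothesis at time $t$ is that there is a periodic pattern such that, for $1\le u\le t$,

- $b_k(u)-b-\xi-y_k(u)$ is small on $S_k(u-1)$;
- $x_k(u)-\xi-y_k(u)$ is small on $S_k(u)\times S_{k+1}(u)$.

This holds exactly for $t=1$. Since $b$ has a bounded density, the hypothesis and Chebyshev's inequality show that $\mathbf 1_{S_k(u)}-\mathbf 1_{I_k(u)}$ is small. By (S10), the network then approaches $y$ up to time $t$.

For each $1\le u\le t$, apply Lemma S2 to $z_k=d_k(u)$, with $e_k=\mathbf 1_{I_k(u)}$ and $f_k=(\xi+y_k(u))e_k$. The hypothesis of the lemma holds because the error kernel is small in Hilbert–Schmidt norm. Call $u$ *transmitted* if the second alternative holds. In that case,

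$$
d_k(u)=\Gamma_k(u)\big(\kappa_u\mathbf 1_{I_k(u)}+\text{small}\big),\qquad |\Gamma_k(u)|\asymp\lambda(u)^k,
$$

where $\lambda(u)$ is the geometric mean of $|\gamma_k(u)|$ over a period. By (S9), time $1$ is transmitted, with $\lambda(1)=1/(4B)$.

Suppose that a **unique** transmitted time $t^*\le t$ maximises $\lambda$. We claim that, outside a set of small measure, the entry with index $t^*$ in each argument of $\Phi_t$ exceeds all other entries by an exponentially large factor. For the biases, this follows from the last display and Chebyshev's inequality. For the weights, we also need $b_{k+1}(t^*)\ge e^{-\delta k}$ on the channel, for a sufficiently small fixed $\delta>0$. This fails only on a set of small measure, by the hypothesis and the bounded density of $b'$.

Since $\Phi_t$ is scale invariant and smooth near the coordinate vectors, the hypothesis now holds at time $t+1$, with

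$$
y_k(t+1)=y_k(t)+\alpha_t\Big(\frac{\beta_1}{\sqrt{\beta_2}}\Big)^{t-t^*}\operatorname{sgn}\big(\kappa_{t^*}\Gamma_k(t^*)\big).\tag{S11}
$$

If $P$ is a period of the pattern up to time $t$, then $2P$ is a period of $\operatorname{sgn}\Gamma_k(t^*)$. The period therefore remains a power of two.

### 4.4 Ties are exceptional for Adam

Every pattern produced by (S11) has the form

$$
y_k(t)=\sum_{u=1}^{t-1}\sigma_{k,u}\,\alpha_u\,(\beta_1/\sqrt{\beta_2})^{m_u},\tag{S12}
$$

with integers $0\le m_u<u$ and signs $\sigma_{k,u}$ of some period $P$ in $k$. Over all finite time horizons, there are countably many such forms. Fix one.

As a rational function of $\beta_1$, the quantity $y_k(t)$ with $t\ge2$ has a pole at $e^{2\pi i/t}$, which comes from $\alpha_{t-1}$. The functions $y_k(u)$ with $u<t$ have no pole there. Let each $l_k(t)$ stand for either $2y_k(t)$ or $y_k(t)+1$. For any such choices and any $u<t$, the equation

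$$
\prod_{k<P}l_k(t)=\pm\prod_{k<P}l_k(u)\tag{S13}
$$

has only finitely many solutions $\beta_1$, because only its left side has this pole.

By the same argument, a non-trivial combination of the numbers $\alpha_u(\beta_1/\sqrt{\beta_2})^{m_u}$ with coefficients in $\{0,\pm1\}$ vanishes for only finitely many $\beta_1$. We exclude all these values of $\beta_1$, for all forms.

Now fix $\beta_1$ and a form, and vary $B$. By (2), the half-line $B>1$ splits into finitely many intervals with the following property. On each interval, every $4B\gamma_k(t)$ either vanishes identically or equals $l_k(t)B$ plus a constant.

Suppose that $\lambda(t)=\lambda(u)>0$ for infinitely many $B$ in one interval. Then the polynomials $\prod_{k<P}4B\gamma_k(t)$ and $\prod_{k<P}4B\gamma_k(u)$ agree up to sign. Comparing the coefficients of $B^P$ gives (S13), which we excluded. So ties occur for only countably many $B$. For all other $B$, the induction of Section 4.3 continues to any $T$. This proves part 1.

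### 4.5 The first doubling

Let $r_0>0>r_1$. The assumptions of part 2 give $\alpha_1\le1$. For $k\ge2$ we have $d_k(0)=0$, while $d_k(1)<0$ on the channel by (S9). Step $1$ therefore equals $-\alpha_1$ exactly, in all these layers. Writing $\gamma(2)$ for their common gain, we obtain

$$
d_k(2)=a\,\gamma(2)^{k-3}\,\mathbf 1_{I_k(2)}\quad(k\ge3),\qquad a=\mathbb E\big[(\xi-\alpha_1)\,d_2(2)\big].
$$

To determine the sign of $a$, write the initial values as $(b,v,b')=B(\hat b,\hat v,\hat b')$ and let $B\to\infty$. All increments stay bounded. So for $\hat b,\hat b'>0$ and $\hat v\ne0$, both nodes remain active and

$$
\frac{d_1(u)}B\to r_u\hat v,\qquad \frac{b_2(u)}B\to\hat b',\qquad x_1(2)\to Z\operatorname{sgn}\hat v,
$$

where

$$
Z=1+\alpha_1\frac{\beta_1r_0+r_1}{\sqrt{\beta_2r_0^2+r_1^2}}>1-\alpha_1\ge0 .
$$

By dominated convergence, $d_2(2)/B\to r_2Z/4$ on $\{\hat b'>0\}$. Hence $a/B\to-\alpha_1r_2Z/8$. Also, $\gamma(2)\to-\alpha_1/2$ and $\lambda(1)\to0$.

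For $B\ge B_0$, time $2$ is therefore transmitted and $\lambda(2)>\lambda(1)$. On the channel, $d_k(2)$ has the sign $(-1)^k\operatorname{sgn}r_2$. The threshold $B_0$ depends on the data only through $r_1/r_0$, because the same is true of $a/r_2$. We also take $B_0>\max(3,\alpha_1+\alpha_2)$. Equation (S11) with $t=t^*=2$ now gives part 2.

### 4.6 Persistence

Under RMSProp and AdaGrad, the pair $(y_k,\mu_k)$ equals $(-1,1)$ at time $2$. At time $3$, it alternates between $(0,1)$ and $(-2,2)$. Section 1.3 gives

$$
\lambda(2)^2=\frac{(B-2)^2}{4B^2},\qquad \lambda(3)^2=\frac{2B-5}{4B^2},\qquad \lambda(2)^2-\lambda(3)^2=\frac{(B-3)^2}{4B^2}>0 .
$$

So $t^*=2$ is the unique maximiser at step $3$. Since $\beta_1=0$, the step in (S11) vanishes. The pattern and its gains are then unchanged, and the argument repeats at every later step.

Under Adam, the signs $\sigma_{k,2}$ in (S12) alternate in $k$. For $t\ge3$, the number $\frac12(y_{k+1}(t)-y_k(t))$ is therefore a non-trivial combination of the kind considered in Section 4.4, and it does not vanish. This proves part 3. ∎

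## 5. Sigmoidal networks: proof of Proposition 4

Suppose that the formula holds at time $t$. Then every entry of $w_m(t)$ has the sign of $y_m(t+1)+\frac12$. For $k<L$, the derivative of $\hat Y$ with respect to $w_{k,ij}$ is a sum over paths. Each summand contains one entry from each of $w_0,\dots,w_{k-1}$, and all its other factors are positive. The weight $w_{k,ij}$ therefore moves by

$$
s_0(t+1)\prod_{m<k}\operatorname{sgn}\big(y_m(t+1)+\tfrac12\big)=s_k(t+1),
$$

which is the formula at time $t+1$. ∎
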